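# Rank discrimination between distributions known up to an increasing transformation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A discriminant problem is studied in which two continuous univariate distributions are known up to a common increasing transformation. Prior probabilities are equal and both training samples have size $n$. It is shown that if the densities cross at most $k\le n$ times, the error of the best rank rule exceeds the Bayes error by at most $C(k/n)^{3/4}$, with no smoothness or margin assumption. In the worst case no rule, based on ranks or not, attains a better order. The usual order for unknown distributions is $(k/n)^{1/2}$. Exact worst-case orders are also found under a margin condition with exponent $\alpha\ne2$, and for Hölder grade densities with exponent $\beta\le1$ when $\alpha\beta<1$. The main tool is a distribution-free bound on the information which a noisy measurement of the grade adds to the ranks.

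**Keywords:** Rank discrimination; Transformation model; Grade density; Excess probability of error; Minimax rate; Fisher information

## 1. Introduction

This paper deals with discrimination between two known distributions $F_1,F_2$ when all observations are recorded after an unknown increasing transformation $T$. This happens, for example, when the ROC curve of a marker is known but the scale of the instrument is not. Rank rules, proposed by Randles et al. (1978) and Conover and Iman (1980), are natural here. Ćwik and Mielniczuk (1995) mention this very situation when introducing their kernel rank rule, since its error can be evaluated without knowing $T$. The rule itself, however, makes no use of $F_1,F_2$. We ask how small the error can be made when the known pair is also used to construct the rule.

Two simple methods are available. One may disregard the pair and learn from the labelled samples. If the densities cross at most $k$ times, the worst-case excess over the Bayes error is then of order $(k/n)^{1/2}$ (cf. Devroye and Lugosi (1995)). Alternatively, one may disregard the labels, estimate $T$ from the pooled sample and apply the known Bayes rule. This gives $O(k/n^{1/2})$. We show that the best rank rule attains $(k/n)^{3/4}$. The reason is that the observed labels, matched against the known pattern, correct the random drift of the ranks.

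Optimal rates for unknown distributions under margin and smoothness conditions were studied by Mammen and Tsybakov (1999), Massart and Nédélec (2006) and Audibert and Tsybakov (2007). Work on ranks in transformation models, e.g. Hsieh and Turnbull (1996), Bickel and Ritov (1997) and Hoff and Basu (2026), concerns regular parametric families. We know of no earlier determination of the optimal rates for a known pair and an unknown transformation.

In Section 3 we state an information inequality valid for every pair. In Section 4 it is used to find the worst-case order of the excess error when the number of crossings is bounded, and when the grade density is Hölder continuous. The lower bounds apply to all rules. The rates are compared with those of the two simple methods in Section 5.

The results are restricted to one dimension, equal priors and equal sample sizes. In one boundary case, the margin exponent $\alpha=2$ in Theorem 4.1, our bounds differ by the fourth root of a logarithm.

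## 2. Definitions

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from continuous distribution functions $F_1$ and $F_2$. The populations are coded $+1$ and $-1$. An independent observation $Z$ comes from either of them with probability $1/2$. Put $N=2n$ and $H=(F_1+F_2)/2$, and let $H_N$ be the pooled empirical distribution function.

The grade densities $\bar f_1,\bar f_2$ of $H(X_1),H(Y_1)$ add up to 2, so
$$\bar f_1=1+g,\qquad \bar f_2=1-g,\qquad |g|\le1,\qquad \int_0^1g=0 .$$
The grade $U=H(Z)$ is uniform, and $g(U)$ is the conditional mean of the code of $Z$. Let $s$ be a function with values $\pm1$ such that $sg=|g|$. Then $s(U)$ is a Bayes rule.

Let $T$ be an increasing homeomorphism of $\mathbb R$. A rule $I$ is a possibly randomized function of the $T(X_i)$, the $T(Y_j)$ and $T(Z)$, with values $\pm1$. Its mean probability of error exceeds the Bayes error by
$$\mathcal E(I,T)=E\,|g(U)|\,1\{I\ne s(U)\}=\tfrac12E\big(|g(U)|-g(U)I\big).\tag{2.1}$$
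The quantity of interest is
$$R_n(F_1,F_2)=\inf_I\sup_T\mathcal E(I,T),$$
where $I$ may depend on $F_1$ and $F_2$ in any way.

For a rank rule, (2.1) does not depend on $T$ and is denoted by $\mathcal E(I)$. Let $\hat g$ be the conditional mean of $g(U)$ given the ranks of all $N+1$ observations. Put $I^*=\operatorname{sgn}\hat g$, where $\operatorname{sgn}0=1$. By (2.1),
$$R_n(F_1,F_2)\le\mathcal E(I^*)\le\mathcal E(I)\quad\text{for every randomized rank rule }I.\tag{2.2}$$

The rule $I^*$ has no smoothing parameter. Let $\epsilon_1,\dots,\epsilon_{N+1}$ be the codes of the ordered observations, with $\epsilon_r=0$ at the rank $r$ of $Z$. As in Hoeffding (1951),
$$\hat g=\frac{E\big[g(U_{(r)})\prod_i(1+\epsilon_ig(U_{(i)}))\big]}{E\prod_i(1+\epsilon_ig(U_{(i)}))},$$
where the expectations are over $N+1$ uniform order statistics $U_{(i)}$.

We use the following conditions, writing $|\cdot|$ also for Lebesgue measure.

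- $(\mathrm C_k)$ The function $s$ can be chosen piecewise constant with at most $k$ jumps.
- $(\mathrm H_\beta)$ $|g(u)-g(v)|\le L|u-v|^\beta$ on $[0,1]$.
- $(\mathrm M_\alpha)$ $|\{u\in[0,1]:|g(u)|\le t\}|\le At^\alpha$ for all $t>0$.

Here $L\ge1$ and $A\ge3\cdot4^\alpha$ are fixed. The margin condition $(\mathrm M_\alpha)$ is of the type introduced by Mammen and Tsybakov (1999), and is void for $\alpha=0$. The letters $c,C$ denote positive constants depending at most on $\alpha,\beta,A,L$. For a set $B$, we write $B^r$ for its closed $r$-neighbourhood in $\mathbb R$.

## 3. An information inequality

We first pass to Poisson sampling. Extend $g$ to a measurable function on $\mathbb R$ with $|g|\le1$; the extension will be chosen as convenient. Scatter the signs $\pm1$ on $[-1,\infty)$ according to independent Poisson processes with intensities $n(1\pm g)/2$. Let $w(u)$ be the word formed by the signs in $[-1,u]$, read from left to right. Writing $|w|$ for the length of a word, define the measure
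$$Q(du,w)=P(w(u)=w)\,du,\qquad u\ge-1,\quad |w|<4n .$$
Each length carries mass $1/n$, so the total mass is 4. Integration with respect to $Q$ is denoted by $\langle\cdot\rangle$, and conditional means under $Q/4$ by $E_Q$.

The word $w(U)$ can almost always be produced from the ranks. Simulate the signs in $[-1,0)$ and draw two independent Poisson numbers with mean $n/2$. Retain that many of the $X_i$ and of the $Y_j$, respectively. Then append, in order, the codes of the retained observations smaller than $Z$. Call the result $\tilde w$, taking the empty word if either number exceeds $n$. A Poisson variable with mean $\lambda$ is at least $2\lambda$ with probability at most $(e/4)^\lambda$. Hence, for $0\le\Psi\le1$,
$$E\,\Psi(U,\tilde w)\le\big\langle\Psi(u,w)1\{0\le u\le1\}\big\rangle+\rho_n,\qquad \rho_n=3(e/4)^{n/2}.\tag{3.1}$$

Next we introduce fictitious measurements of the grade. Let $V_0,V_1,\dots$ be independent of each other and of $(u,w)$, with density $K(v)=\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. Their law is included in $Q$. For $b>0$ put
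$$b_j=2^jb,\qquad W_j=u+\sum_{l=0}^jb_lV_l,\qquad \mu=E_Q(g(u)\mid w),\qquad \mu_j=E_Q(g(u)\mid w,W_j).$$
Note that $|W_j-u|\le2b_j$, and that $\mu_j$ is unchanged by conditioning also on $W_{j+1}$. For words of zero mass set $\mu=0$.

**Theorem 3.1** *For every measurable $g$ with $|g|\le1$, every $b>0$ and every $j\ge0$,*
$$\langle(\mu_j-\mu)^2\rangle\le\frac{80}{(nb_j)^2}.\tag{3.2}$$
*Moreover, for every bounded interval $J\subset[-1+4b_j,\infty)$,*
$$\big\langle(\mu_j-\mu_{j+1})^2\,1\{W_{j+1}\in J\}\big\rangle\le\frac5n+\frac{20|J|}{(nb_j)^2}.\tag{3.3}$$

The proof is given in the Appendix.

**Remark 1** The proof balances the information supplied by the signs against the entropy produced by the random spacings. Such balances, with Fisher information as the production term, are known in filtering; see Mayer-Wolf and Zakai (1984) and Mitter and Newton (2005). Here the hidden position is smoothed first, so that only the Fisher information of $K$ enters and no regularity of $g$ is needed.

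**Corollary 1** *Let $\omega^2(b)=\sup_{|v|\le b}\int_{\mathbb R}(g(u+v)-g(u))^2du$. For every $b>0$,*
$$E(\hat g-g(U))^2\le\omega^2(b)+80(nb)^{-2}+4\rho_n .$$

**Proof** The mean squared error of $\hat g$ is at most that of $\mu(\tilde w)$. Apply (3.1) and the identity
$$\langle(g-\mu)^2\rangle=\langle(g-\mu_0)^2\rangle+\langle(\mu_0-\mu)^2\rangle .$$
The first term is at most $\langle(g(u)-g(W_0))^2\rangle\le\omega^2(b)$, and the second is bounded by (3.2). ∎

**Remark 2** The statistic $1+\hat g$ estimates $\bar f_1(H(Z))$. The kernel estimator of the same quantity in Ćwik and Mielniczuk (1995) has asymptotic variance of order $(nb)^{-1}$. In Corollary 1 this term is replaced by its square.

Now let $B\subset[0,1]$ be a nonempty closed set. Suppose that $s$, extended to $\mathbb R$ with $sg=|g|$, is constant on each component of $\mathbb R\setminus B$. Let $\mathcal N(r)$ be the least number of closed intervals of length $r$ covering $B$. Put
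$$d_j^2=\begin{cases}185\,\mathcal N(nb_j^2)/n,&\text{if } nb_j^2\le1;\\ 80/(nb_j)^2,&\text{otherwise.}\end{cases}$$

**Corollary 2** *If $n\ge64$ and $nb\ge1$, then*
$$\mathcal E(I^*)\le\int_{B^{4b}}|g|+\sum_{j\ge0}d_j\,|B^{8b_j}|^{1/2}+\rho_n .$$

**Proof** We use chaining over the accuracy of the measurement. Put $I_j=s(W_j)$ if $\operatorname{dist}(W_j,B)>2b_j$, and $I_j=\operatorname{sgn}\mu_j$ otherwise. In the first case $s(W_j)=s(u)$, so in both cases $I_j\mu_j=|\mu_j|$. Therefore
$$\mathcal E_j:=\big\langle|g|\,1\{I_j\ne s(u)\}\big\rangle=\tfrac12\langle|g|-|\mu_j|\rangle .$$
By Jensen's inequality and (3.2), $\mathcal E_j$ increases to $\mathcal E_\infty=\frac12\langle|g|-|\mu|\rangle$. Applying (2.2) and (3.1) to the rule $\operatorname{sgn}\mu(\tilde w)$ gives
$$\mathcal E(I^*)\le\mathcal E_\infty+\rho_n.\tag{3.4}$$
Since $\mu_{j+1}(I_j-I_{j+1})\le0$, we have
$$\mathcal E_{j+1}-\mathcal E_j=\tfrac12\langle\mu_j(I_j-I_{j+1})\rangle\le\big\langle|\mu_j-\mu_{j+1}|\,1\{I_j\ne I_{j+1}\}\big\rangle .$$

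If $W_{j+1}\notin B^{4b_j}$, then $W_j\notin B^{2b_j}$ and $I_j=I_{j+1}=s(u)$. Furthermore,
$$\big\langle(\mu_j-\mu_{j+1})^2\,1\{W_{j+1}\in B^{4b_j}\}\big\rangle\le d_j^2 .$$
For $nb_j^2>1$ this follows from (3.2) and orthogonality. Otherwise $b_j\le1/8$, and $B^{4b_j}$ is covered by $\mathcal N(nb_j^2)$ intervals contained in $[-4b_j,\infty)$, each of length $nb_j^2+8b_j\le9nb_j^2$. Inequality (3.3) applies to each of them.

Finally, $I_0=s(u)$ for $u\notin B^{4b}$. The Cauchy–Schwarz inequality now yields
$$\mathcal E_\infty\le\int_{B^{4b}}|g|+\sum_{j\ge0}d_j\,Q(I_j\ne I_{j+1})^{1/2}.\tag{3.5}$$
It remains to observe that $I_j\ne I_{j+1}$ implies $u\in B^{8b_j}$. ∎

## 4. Optimal rates of the excess error

**Theorem 4.1** *Let $1\le k\le n$, $\alpha\ge0$, $\alpha\ne2$, and put $\alpha^*=\max(\alpha,2)$. With suprema over all pairs satisfying $(\mathrm C_k)$ and $(\mathrm M_\alpha)$,*
$$c\Big(\frac kn\Big)^{\frac{1+\alpha^*}{2+\alpha^*}}\le\sup R_n(F_1,F_2)\le\sup\mathcal E(I^*)\le C\Big(\frac kn\Big)^{\frac{1+\alpha^*}{2+\alpha^*}} .$$
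*In particular, under $(\mathrm C_k)$ alone the order is $(k/n)^{3/4}$. For $\alpha=2$ the upper bound holds as stated, and the lower bound holds with the additional factor $(\log(en/k))^{-1/4}$.*

**Theorem 4.2** *Let $0<\beta\le1$, $\alpha\ge0$, $\alpha\beta<1$, and put*
$$\zeta=\max\Big\{\frac12,\ \frac{2-\alpha\beta}{2-\alpha\beta+2\beta}\Big\}.$$
*With suprema over all pairs satisfying $(\mathrm H_\beta)$ and $(\mathrm M_\alpha)$,*
$$c\,n^{-\beta(1+\alpha)\zeta}\le\sup R_n(F_1,F_2)\le\sup\mathcal E(I^*)\le C\,n^{-\beta(1+\alpha)\zeta}.$$
*In particular, under $(\mathrm H_\beta)$ alone the order is $n^{-\beta/(1+\beta)}$.*

The lower bounds are proved in the Appendix. For the upper bounds we may assume that $n\ge64$.

**Proof of the upper bound in Theorem 4.1** Extend $g$ by zero, and extend $s$ without new jumps. Let $B$ be a set of $k$ points containing the jumps, and take $b=1/n$. Then $|B^r|\le2kr$, and $\mathcal N(r)\le\min(k,2/r)$ for $r\le1$. Thus $d_j^2\le C\min(k/n,4^{-j})$, and Corollary 2 gives
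$$\mathcal E(I^*)\le\frac{8k}n+C\sum_{j\ge0}\Big(\frac{2^jk}n\Big)^{1/2}\min\Big\{\Big(\frac kn\Big)^{1/2},2^{-j}\Big\}+\rho_n\le C\Big(\frac kn\Big)^{3/4}.$$
The last step holds because the terms decrease geometrically on both sides of $2^j=(n/k)^{1/2}$. This settles the case $\alpha\le2$.

For $\alpha>2$ we use a saturating counter, a device familiar from Hellman and Cover (1970). The counter takes values in $\{0,\dots,m\}$ and starts at 0. It adds the successive signs of the word, skipping any step which would leave its range. The rule decides $+1$ if the final value exceeds $m/2$.

On an interval where $s$ is constant, let $D(u)$ be the distance of the counter, after reading $w(u)$, from the correct end of its range. This end is $m$ if $s=1$ and $0$ otherwise. A decision different from $s(u)$ implies $D(u)\ge m/2$. Within its range, $D$ steps down at rate $n(1+|g|)/2$ and up at rate $n(1-|g|)/2$.

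Put $q=\alpha+3$. At a state $d\ge1$, the drift of $D^q$ divided by $n$ is at most
$$\frac{(d+1)^q-2d^q+(d-1)^q}2-|g|\,\frac{(d+1)^q-(d-1)^q}2\le C_1d^{\alpha+1}-2|g|d^{\alpha+2},$$
where $C_1$ depends only on $\alpha$. Treating $d|g|\ge C_1$ and $d|g|<C_1$ separately, we bound this by
$$C\min(m,1/|g|)^{\alpha+1}-|g|d^{\alpha+2}.$$
The last bound is also valid at $d=0$. By $(\mathrm M_\alpha)$,
$$\int_0^1\min(m,1/|g|)^{\alpha+1}du\le\int_0^m(\alpha+1)v^\alpha Av^{-\alpha}dv=(\alpha+1)Am .$$
Apply Dynkin's formula on each of the at most $k+1$ subintervals of $[0,1]$ on which $s$ is constant. Since $0\le D^q\le m^q$, we obtain
$$\int_0^1|g(u)|\,ED(u)^{\alpha+2}du\le(k+1)m^{\alpha+3}/n+Cm .$$
By Markov's inequality and (3.1), the excess error of the rule is at most $C(km/n+m^{-1-\alpha})+\rho_n$. Take $m=\lceil(n/k)^{1/(2+\alpha)}\rceil$ and use (2.2). ∎

**Proof of the upper bound in Theorem 4.2** Consider first the rule $s(H_N(Z))$, and let $\Delta=\sup|H_N-H|$. If the rule differs from $s(U)$, then $|g(U)|\le L\Delta^\beta$. Since $\Delta$ is independent of $U$, the excess error is at most
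$$A\,E(L\Delta^\beta)^{1+\alpha}\le Cn^{-\beta(1+\alpha)/2},$$
by the Dvoretzky–Kiefer–Wolfowitz inequality applied to both samples.

Now put $\tau=\alpha\beta$ and choose $b$ so that $(nb)^{2-\tau}b^{2\beta}=1$. Then $1/n\le b\le1$, and it remains to prove that $\mathcal E(I^*)\le Cb^{\beta+\tau}$.

Let $B$ be the zero set of $g$ in $[0,1]$. Put $g(u)=s(0)\min(1,|g(0)|+|u|^\beta)$ for $u<0$, and extend $g$ analogously for $u>1$. The extension is Hölder continuous and has no new zeros. As $\alpha<1/\beta$, it satisfies $Q(|g|\le t)\le Ct^\alpha$ for all $t>0$.

On $B^r$ we have $|g|\le Cr^\beta$, and hence $|B^r|\le Cr^\tau$ for $r\le4$. A maximal $r/2$-separated subset of $B$ shows that $\mathcal N(r)\le2|B^r|/r$. Consequently $d_j^2\le C(nb_j^2)^\tau(nb_j)^{-2}$ for all $j$. This bound decreases geometrically because $\tau<1$. By the choice of $b$,
$$\sum_jd_j\le Cb^{\beta+\tau/2},\qquad\int_{B^{4b}}|g|\le Cb^{\beta+\tau}.$$
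For every $j$,
$$Q(I_j\ne s(u))\le Q(|g|\le b^\beta)+b^{-\beta}\mathcal E_j\le Cb^\tau+b^{-\beta}\mathcal E_\infty .$$
Substitution in (3.5) gives
$$\mathcal E_\infty\le Cb^{\beta+\tau}+C(b^{\beta+\tau}\mathcal E_\infty)^{1/2}.$$
Thus $\mathcal E_\infty\le Cb^{\beta+\tau}$, and (3.4) completes the proof. ∎

## 5. Comparison of the methods

Table 1 compares $I^*$ with the two simple methods. The rates for an unknown pair are the classical ones; see Devroye and Lugosi (1995) and Theorems 3.3 and 3.5 of Audibert and Tsybakov (2007). They are quoted for comparison only, since those papers use random class sizes and the second omits the set $\{g=0\}$ from the margin condition.

The entries for $s(H_N(Z))$ are upper bounds. The first holds because this rule can differ from $s(U)$ only when $U$ is within $\Delta$ of a jump. The other two were obtained in Section 4.

**Table 1.** Orders of the worst-case excess error

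| Conditions | Pair unknown | Rule $s(H_N(Z))$ | Rule $I^*$ |
|---|---|---|---|
| $(\mathrm C_k)$, $k\le n$ | $(k/n)^{1/2}$ | $k/n^{1/2}$ | $(k/n)^{3/4}$ |
| $(\mathrm H_\beta)$, $\beta\le1$ | $n^{-\beta/(1+2\beta)}$ | $n^{-\beta/2}$ | $n^{-\beta/(1+\beta)}$ |
| $(\mathrm H_{1/2})$, $(\mathrm M_1)$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/5}$ |

(I) The exponent usually attached to $(\mathrm C_k)$ and $(\mathrm M_\alpha)$ is $(1+\alpha)/(2+\alpha)$. By Theorem 4.1, knowledge of the pair acts like a margin condition with exponent 2. For $\alpha>2$ it brings no gain in order, since the counter rule uses only $k$ and $\alpha$.

(II) Throughout the range of Theorem 4.2 we have $\zeta>1/(1+2\beta)$. The rate is therefore strictly faster than the Audibert–Tsybakov rate $n^{-\beta(1+\alpha)/(1+2\beta)}$. When $(2+\alpha)\beta\ge2$, it is already attained by $s(H_N(Z))$, which ignores the training labels.

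(III) The lower bounds use only piecewise linear transformations with slopes in $[2/3,2]$. Even if $T$ is known to be of this kind, the original observations give no better worst-case order than their ranks.

(IV) The least favourable pairs depend on $n$, and a fixed regular pair is easier. Under $(\mathrm C_k)$ and $(\mathrm H_1)$ together, the excess error of $s(H_N(Z))$ is at most $2kL\,E\Delta^2=O(kL/n)$. The bound $C(k/n)^{3/4}$, in contrast, has an absolute constant.

## Appendix

**Proof of Theorem 3.1.** Change the scale to $x=n(u+1)$, so that signs arrive at unit rate on $[0,\infty)$. Put $\gamma(x)=g(u)$ and $t=nb_j$. Let $p$ be the density of $\xi=n(W_j-u)$. It is the convolution of $t^{-1}K(\cdot/t)$ with a probability measure. Thus $p$ is continuously differentiable, vanishes outside $[-2t,2t]$ and satisfies $p\le1/t$. By the Cauchy–Schwarz inequality,
$$\mathcal J:=\int\frac{p'^2}p\le\frac1{t^2}\int\frac{K'^2}K=\frac{10}{t^2},$$
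where $0/0=0$.

Let $q_w(x)$ be the probability that the word read up to $x$ equals $w$, with $q_w(x)=0$ for $x<0$. Conditioning on the position of the last sign shows that $q_w$ is the convolution of the standard exponential density with a measure $\nu_w$, where
$$\nu_\emptyset=\delta_0,\qquad\nu_{w\epsilon}(dx)=\tfrac12(1+\epsilon\gamma(x))\,q_w(x)\,dx,\quad\epsilon=\pm1 .$$
Put
$$m_w=\int q_w=\nu_w(\mathbb R),\qquad v_w=p*q_w,\qquad\phi_w=p*\nu_w .$$
Under $nQ$, the word and $y=n(W_j+1)$ have joint density $v_w(y)$, and $\mu_j=p*(\gamma q_w)/v_w$. We use this formula to define $\mu_j$ for words of all lengths. Then
$$v_w'=\phi_w-v_w,\qquad\phi_\emptyset=p,\qquad\phi_{w\epsilon}=\tfrac12(1+\epsilon\mu_j)v_w.\tag{A.1}$$
Also $m_{w\epsilon}=\frac12(1+\epsilon\mu)m_w$ for $|w|<4n$, and $\sum_{|w|=i}m_w=1$ for every $i$.

Let $\Theta(z)=z\log z$ and $\Gamma(z)=\Theta(\frac{1+z}2)+\Theta(\frac{1-z}2)$. Since $\Gamma''(z)=1/(1-z^2)$, the function $\Gamma(z)-z^2/2$ is convex on $[-1,1]$. Define
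$$\kappa_w=\phi_w\log(\phi_w/v_w)-\phi_w+v_w .$$
The inequalities $1-1/z\le\log z\le z-1$ and the Cauchy–Schwarz inequality give
$$0\le\kappa_w\le(v_w')^2/v_w\le(p'^2/p)*q_w.\tag{A.2}$$
From (A.1) we obtain
$$\sum_\epsilon\Theta(\phi_{w\epsilon})=\Theta(v_w)+v_w\Gamma(\mu_j),\qquad\Theta(\phi_w)=\Theta(v_w)+(\Theta(v_w))'+\kappa_w .$$
Subtraction gives the basic identity
$$v_w\Gamma(\mu_j)=\sum_\epsilon\Theta(\phi_{w\epsilon})-\Theta(\phi_w)+(\Theta(v_w))'+\kappa_w.\tag{A.3}$$

Zeros of $v_w$ cause no difficulty. As $v_w'\ge-v_w$, the set $\{v_w>0\}$ is empty or a half-line, and off this set we take all terms to be zero. On it $(\Theta(v_w))'$ is bounded, by (A.2) and (A.3), so $\Theta(v_w)$ is absolutely continuous. For fixed $w$, all terms decay exponentially as $y\to\infty$.

To prove (3.2), integrate (A.3) over $\mathbb R$ and sum over $|w|<4n$. The derivatives integrate to zero and the terms $\Theta(\phi_w)$ telescope. By (A.2),
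$$n\langle\Gamma(\mu_j)\rangle\le\sum_{|w|=4n}\int\Theta(\phi_w)-\int\Theta(p)+4n\mathcal J .$$
The function $\phi_w$ is a mixture of translates of $m_wp$. Jensen's inequality therefore gives
$$\int\Theta(\phi_w)\le\Theta(m_w)+m_w\int\Theta(p).$$
Another telescoping shows that
$$\sum_{|w|=4n}\Theta(m_w)=\sum_{|w|<4n}m_w\Gamma(\mu)=n\langle\Gamma(\mu)\rangle .$$
Hence $\langle\Gamma(\mu_j)-\Gamma(\mu)\rangle\le4\mathcal J$. Since $\mu=E_Q(\mu_j\mid w)$ and $\Gamma(z)-z^2/2$ is convex, the left side is at least $\frac12\langle(\mu_j-\mu)^2\rangle$. This proves (3.2).

To prove (3.3), sum (A.3) over all words for $y\ge2t$, where $p(y)=0$. On a bounded set of $y$, the functions $v_w$ and $\phi_w$ with $|w|=i$ tend to zero uniformly and faster than exponentially in $i$. This justifies the summation of the integrated identity. With
$$G=\sum_wv_w\Gamma(\mu_j),\qquad\Omega=\sum_w\Theta(v_w),$$
we obtain from (A.2)
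$$\Omega'\le G\le\Omega'+\mathcal J\quad\text{a.e. on }[2t,\infty).$$

Let $p_1$ be the density of $\xi_1=nb_{j+1}V_{j+1}$, which vanishes outside $[-2t,2t]$. Mark the quantities of level $j+1$ by a tilde. Then $\tilde v_w=p_1*v_w$, and $\tilde G\ge\tilde\Omega'$ a.e. on $[4t,\infty)$. On this half-line, therefore,
$$p_1*G-\tilde G\le\mathcal M'+\mathcal J,\qquad\mathcal M=p_1*\Omega-\tilde\Omega.\tag{A.4}$$

Remove for the moment the restriction $|w|<4n$. Then, under $nQ$, the variable $y=n(W_{j+1}+1)$ has density 1 on $[4t,\infty)$. Given such a $y$, the variables $\xi,\xi_1$ are independent with densities $p,p_1$, and $w$ is the word read up to $y-\xi-\xi_1$. Thus the left side of (A.4) equals
$$E\big(\Gamma(\mu_j)-\Gamma(\mu_{j+1})\mid y\big)\ge\tfrac12E\big((\mu_j-\mu_{j+1})^2\mid y\big).$$

Further, $\mathcal M(y)$ is the mutual information between $\xi_1$ and $w$ under this conditional law. By the data processing inequality it does not exceed the information between $\xi_1$ and $\xi+\xi_1$. Writing $h$ for differential entropy, we get
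$$0\le\mathcal M(y)\le h(\xi+\xi_1)-h(\xi)\le\log(8t)-\log t=\log8 .$$
Integrate (A.4) over the image of $J$, which has length $n|J|$ and lies in $[4t,\infty)$. Restoring the restriction on $|w|$ can only decrease the integral of the square. The left side of (3.3) is therefore at most $2(\log8+n|J|\mathcal J)/n$, as required. ∎

**A lower bound.** Let $k_0,m_0$ be odd positive integers, and let $\ell,\delta>0$ satisfy $k_0\ell\le1$ and $8m_0\delta\le\ell$. Place $k_0$ adjacent cells of length $\ell$ symmetrically about $1/2$. In each cell place $m_0$ points with spacing $\delta$, symmetrically about its centre. Let $B$ be the set of all these points, and let $s$ change sign exactly at them. Put
$$g(u)=s(u)\,\varphi(\operatorname{dist}(u,B)),\qquad\varphi(r)=a_0+a_1r^\theta,$$
where $a_0\ge0$, $a_1>0$ and $0<\theta\le1$. Assume that $|g|\le1/2$ on $[0,1]$. By antisymmetry $\int_0^1g=0$. Let $F_1,F_2$ have densities $1\pm g$ on $[0,1]$.

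**Lemma** *If*
$$n\Big\{\frac{\delta^2}\ell+m_0\delta\varphi^2(\delta)+a_1^2\delta^2\int_\delta^\ell r^{2\theta-2}dr\Big\}\le C_0,\tag{A.5}$$
*then $R_n(F_1,F_2)\ge c_0k_0m_0\delta\varphi(\delta)$, where $c_0>0$ depends only on $C_0$.*

**Proof** We apply Assouad's method to the transformation. Let $\chi_i$ equal 1 on the middle half of cell $i$, vanish outside the cell, and be linear in between. For $\sigma\in\{0,1\}^{k_0}$ put
$$S_\sigma(x)=x+\delta\sum_i\sigma_i\chi_i(x),\qquad T_\sigma=S_\sigma^{-1}.$$
Then $|S_\sigma'-1|\le4\delta/\ell\le1/2$. On $[0,1]$ the transformed populations have densities $S_\sigma'(1\pm g\circ S_\sigma)\ge1/4$.

Changing $\sigma_i$ alters these densities only on cell $i$, and there by at most
$$6\delta/\ell+|g(x+\delta\chi_i(x))-g(x)| .$$
Let $r=\operatorname{dist}(x,B)$. The part of the cell where $r\le2\delta$ has length at most $4m_0\delta$, and on it the second term is at most $2\varphi(3\delta)\le6\varphi(\delta)$. Elsewhere no sign change occurs, and that term is at most $a_1\delta(r-\delta)^{\theta-1}$.

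Bound the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence. By (A.5), the two laws of the training data then have divergence at most $CC_0$, with $C$ absolute. Hence the two error probabilities of any test between them add up to at least $\frac12e^{-CC_0}$ (Tsybakov (2009), Lemma 2.6).

Let $z\in B$ belong to cell $i$, and let $x\in[z-2\delta/3,z-\delta/3]$. This interval lies in the middle half of the cell, so $T_\sigma(Z)$ has density 1 at $x$ for every $\sigma$. The Bayes decision at $x$ is $s(x+\sigma_i\delta)$, which changes with $\sigma_i$. Moreover,
$$|g(S_\sigma(x))|\ge\varphi(\delta/3)\ge\varphi(\delta)/3 .$$
The decision of any rule at $x$ is thus a test of $\sigma_i$. Averaging over $\sigma$ and integrating over the $k_0m_0$ disjoint intervals, we obtain
$$\max_\sigma\mathcal E(I,T_\sigma)\ge\tfrac1{36}e^{-CC_0}k_0m_0\delta\varphi(\delta).\qquad∎$$

**Proof of the lower bound in Theorem 4.1.** Let $k_0$ be the largest odd number not exceeding $k$. Put $m_0=1$, $\ell=1/k_0$, $\Lambda=n\ell\ge1$ and $\theta=1/\max(1,\alpha)$. For $0<x\le1$ and $0\le y\le1$ take
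$$\delta=\ell x/8,\qquad\varphi(r)=\tfrac14\big(y+(r/\ell)^\theta\big).$$
Then $|g|\le1/2$ and $(\mathrm C_k)$ holds. Condition $(\mathrm M_\alpha)$ holds because
$$|\{|g|\le t\}|\le\min\big(1,2(4t)^{1/\theta}\big)\le2(4t)^\alpha .$$
The Lemma gives $R_n\ge cx(y+x^\theta)$, provided that
$$\Lambda\Big\{x^2+x(y+x^\theta)^2+x^2\int_{x/8}^1r^{2\theta-2}dr\Big\}\le C .$$
This requirement is met by the following choices.

- For $\alpha<2$ we have $\theta>1/2$. Take $x=\Lambda^{-1/2}$ and $y=\Lambda^{-1/4}$, which gives $R_n\ge c\Lambda^{-3/4}$.
- For $\alpha=2$ put $\lambda=\log(e\Lambda)$. Take $x=(\Lambda\lambda)^{-1/2}$ and $y=(\lambda/\Lambda)^{1/4}$, which gives $R_n\ge c\Lambda^{-3/4}\lambda^{-1/4}$.
- For $\alpha>2$ take $x=\Lambda^{-\alpha/(2+\alpha)}$ and $y=0$, which gives $R_n\ge c\Lambda^{-(1+\alpha)/(2+\alpha)}$.

Since $n/k\le\Lambda\le2n/k$, the assertion follows. ∎

**Proof of the lower bound in Theorem 4.2.** Put
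$$\tau=\alpha\beta,\qquad b=n^{-\zeta},\qquad\ell=nb^2,\qquad\delta=b/8,\qquad\varphi(r)=r^\beta/2 .$$
As $1/2\le\zeta<1$, we have $b\le\ell\le1$. Let $k_0$ and $m_0$ be the largest odd numbers not exceeding $\ell^{\tau-1}$ and $(nb)^{1-\tau}$, respectively. Then
$$k_0\ell\le\ell^\tau\le1,\qquad8m_0\delta\le\ell,\qquad b^{\tau-1}/9\le k_0m_0\le b^{\tau-1}.$$

The function $g$ satisfies $|g|\le1/2$ and $(\mathrm H_\beta)$ with constant 1. In the ranges $r\le b$, $b\le r\le\ell$ and $\ell\le r\le1$, bound $|B^r|$ by $2k_0m_0r$, $k_0(m_0\delta+2r)$ and $k_0\ell+2r$, respectively. Each bound is at most $3r^\tau$. Thus $|\{|g|\le t\}|\le3(2t)^\alpha$, and $(\mathrm M_\alpha)$ holds.

It remains to check (A.5). The first term equals $1/64$. The second is at most $(nb)^{2-\tau}b^{2\beta}$, which does not exceed 1 by the definition of $\zeta$. For $\beta>1/2$ the third term is at most $Cnb^2\le C$. For $\beta\le1/2$ it is at most
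$$nb^{1+2\beta}\log(8nb)\le C(nb)^{2-\tau}b^{2\beta}\le C,$$
because $\tau<1$. The Lemma yields $R_n\ge cb^{\beta+\tau}=cn^{-\beta(1+\alpha)\zeta}$. ∎

## References

Audibert, J.-Y. and Tsybakov, A.B. (2007), Fast learning rates for plug-in classifiers, *Ann. Statist.*, **35**, 608–633.

Bickel, P.J. and Ritov, Y. (1997), Local asymptotic normality of ranks and covariates in transformation models, *Festschrift for Lucien Le Cam*, New York: Springer, 43–54.

Conover, W.J. and Iman, R.L. (1980), The rank transformation as a method of discrimination with some examples, *Comm. Statist. – Theor. Meth.*, **9**, 465–487.

Ćwik, J. and Mielniczuk, J. (1995), Nonparametric rank discrimination method, *Comput. Statist. Data Anal.*, **19**, 59–74.

Devroye, L. and Lugosi, G. (1995), Lower bounds in pattern recognition and learning, *Pattern Recognition*, **28**, 1011–1018.

Hellman, M.E. and Cover, T.M. (1970), Learning with finite memory, *Ann. Math. Statist.*, **41**, 765–782.

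Hoeffding, W. (1951), "Optimum" nonparametric tests, *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 83–92.

Hoff, P. and Basu, S. (2026), Extended rank regression for all ordinal data, arXiv:2607.25006.

Hsieh, F. and Turnbull, B.W. (1996), Nonparametric and semiparametric estimation of the receiver operating characteristic curve, *Ann. Statist.*, **24**, 25–40.

Mammen, E. and Tsybakov, A.B. (1999), Smooth discrimination analysis, *Ann. Statist.*, **27**, 1808–1829.

Massart, P. and Nédélec, É. (2006), Risk bounds for statistical learning, *Ann. Statist.*, **34**, 2326–2366.

Mayer-Wolf, E. and Zakai, M. (1984), On a formula relating the Shannon information to the Fisher information for the filtering problem, *Lecture Notes in Control and Inform. Sci.*, **61**, 164–171.

Mitter, S.K. and Newton, N.J. (2005), Information and entropy flow in the Kalman–Bucy filter, *J. Statist. Phys.*, **118**, 145–176.

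Randles, R.H., Broffitt, J.D., Ramberg, J.S. and Hogg, R.V. (1978), Discriminant analysis based on ranks, *J. Amer. Statist. Assoc.*, **73**, 379–384.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
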